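\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,paralist,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mbf}{\mathbf}
\newcommand{\La}{\bm\Lambda}
\newcommand{\la}{\bm\lambda}
\newcommand{\K}{\mathbf K}
\newcommand{\Hh}{\widehat{\mathbf H}}
\newcommand{\I}{\mathbf I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ols}{\text{\tiny\upshape OLS}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Arg}{Arg}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{\textsc{\large Optimal Identifying Restrictions\\ for High-Dimensional Approximate Factor Models:\\ Minimax Rates and Inference with Random Factors}}
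\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on the loadings and factors of an approximate factor model requires identifying restrictions. The usual ones either depend on the realized factors or slow down the estimators. We find the best accuracy attainable over \emph{all} restrictions on population quantities and all estimators. With $n$ series, $T$ periods, and at least two factors, the minimax error of the identified factors, truncated at any $\delta\le1$, has exact order $\min\{\delta,\,n^{-1/2}+(\delta/T)^{1/2}\}$. Hence the optimal rate in probability is $\min(\sqrt n,T)$, and $\sqrt n$-consistency is possible if and only if $\sqrt n/T$ is bounded. The optimum is attained by one randomized restriction, independent of $n$ and $T$, and a linear transformation of the principal components. The classical central limit theorems then hold for fixed targets, with no unknown rotation, drift, or additional variance, under the classical rate conditions. Randomization is necessary: no deterministic restriction independent of $n$ and $T$ allows a rate faster than $\sqrt T$ at every parameter value.
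\end{abstract}

\section{Introduction}

Let $n$ zero-mean time series, observed over $T$ periods, follow the $r$-factor model
\begin{equation}\label{eq:model}
x_{it}=\la_i'\mbf F_t+e_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T.
\end{equation}
The loadings $\la_i$ are deterministic, the factors $\{\mbf F_t\}$ are a stochastic process, and the idiosyncratic components $e_{it}$ are weakly dependent in both indices. The product $\la_i'\mbf F_t$ is identified as $n\to\infty$ \citep{CR83}, but its two terms are determined only up to an invertible $r\times r$ matrix.

This indeterminacy shows up in the theory of Principal Component Analysis (PCA). If $\sqrt T/n\to0$ and $\sqrt n/T\to0$, the PC estimators behave like the infeasible Ordinary Least Squares (OLS) estimators that use the true factors or loadings \citep{Bai03,Bar22}. However, they are centred at $\Hh'\la_i$ and $\Hh^{-1}\mbf F_t$, where $\Hh$ is an unknown matrix that changes with the sample. To remove $\Hh$ one imposes $r^2$ restrictions, and these are of two kinds.
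\begin{compactenum}
\item[S.] \emph{Sample restrictions} involve the realized factors. The leading example sets $T^{-1}\sum_t\mbf F_t\mbf F_t'=\I_r$ and makes $\sum_i\la_i\la_i'$ diagonal. Up to signs, it gives $\Hh-\I_r=O_{\PP}(1/\min(n,T))$, so the OLS limits survive \citep{BN13,JUY26}. But the loadings so defined are random and change with $n$ and $T$.
\item[P.] \emph{Population restrictions} involve only the law of the process. The leading example sets $\E[\mbf F_t\mbf F_t']=\I_r$ and makes $\lim_n n^{-1}\sum_i\la_i\la_i'$ diagonal. The targets are now fixed, but $\Hh$ converges at rate $\min(\sqrt n,\sqrt T)$, and the OLS limits are lost.
\end{compactenum}

\citet[Sections 10 and 11]{Bar22} works through twelve sets of restrictions. He finds that those which identify the model either slow convergence or require the factors to be treated as deterministic. \citet{BG26} argue that a well-posed target must be independent of $n$ and $T$, and derive central limit theorems (CLTs) under the example in P, whose solution they call the canonical representation. Their factor estimator converges at rate $\sqrt{nT/(n+T)}$, and their CLTs contain a drift which is negligible if $T/n\to0$.

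These results concern particular restrictions. They leave open whether the loss is due to those choices or to identification itself. We settle this by optimizing over the restriction as well as over the estimator.

\paragraph{Contributions and outline.} Sections \ref{sec:pca} and \ref{sec:ass} give the estimators and the assumptions. The results are the following.\medskip

\noindent\textit{Minimax rate.} Let $\mbf F_t^*$ be the factors selected by a population restriction. In Section \ref{sec:id} we show that, for $r\ge2$ and all $\delta\in(0,1]$,
\[
\inf_{\text{restrictions}}\ \inf_{\text{estimators}}\ \sup_{\text{models}}\ \E\min\big\{\nm{\check{\mbf F}_t-\mbf F^*_t},\delta\big\}\ \asymp\ \min\Big\{\delta,\ \frac1{\sqrt n}+\sqrt{\frac\delta T}\Big\}.
\]
At $\delta=1$ this says that the slow rate $\min(\sqrt n,\sqrt T)$ cannot be improved in mean absolute error. Small values of $\delta$ show that it can be improved in probability, to $\min(\sqrt n,T)$ and no further. The lower bound holds with independent Gaussian errors and arbitrarily large $n$, and even if signs and ordering of the factors are ignored.\medskip

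\noindent\textit{Deterministic restrictions.} The same section shows that, under any deterministic restriction independent of $n$ and $T$, no estimator of the loadings is equivalent to OLS at every parameter value. Nor does any estimator of the factors converge faster than $\sqrt T$ at every parameter value.\medskip

\noindent\textit{An optimal restriction.} Section \ref{sec:rule} constructs a population restriction which depends on a random seed, drawn once, and not on $n$ or $T$. It attains the rate $\min(n,T)$ known for sample restrictions. It needs neither distinct eigenvalues nor a limit for $n^{-1}\sum_i\la_i\la_i'$. A variant is continuous and arbitrarily close to the canonical representation.\medskip

\noindent\textit{Asymptotic normality.} Sections \ref{sec:clt} and \ref{sec:inf} deduce both OLS limits for fixed targets and random factors, under $\sqrt T/n\to0$ and $\sqrt n/T\to0$.\medskip

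\noindent\textit{Proofs.} These are in Appendices \ref{app:main} and \ref{app:aux}, and they draw on ideas from other fields. Stabilizing an estimate by rounding with shared randomness is a device of replicable learning \citep{ILPS22}. Prescribing a derivative on most of a domain by adding small corrections at all scales is the idea of \citet{Alb91}. Determinants of Gaussian matrix pencils are studied as random analytic functions by \citet{Kri09}. The loop in our lower bound is an instance of the geometric phase \citep{Pan56,Ber84}, and our argument for deterministic restrictions combines Baire's theorem with the reasoning of \citet{LeC53} on superefficiency. Topological obstructions to a continuous choice of basis are known \citep[see, e.g.,][]{DLS24}, but they do not give rates.

\paragraph{Notation.} We write $\nm\cdot$ for the Euclidean or spectral norm, $\nm\cdot_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The conjugate transpose of $\bm A$ is $\bm A^\dagger$, and $\bm A^+:=(\bm A^\dagger\bm A)^{-1}\bm A^\dagger$. The argument $\Arg$ takes values in $(-\pi,\pi]$, with $\Arg0:=0$. Throughout, $N:=\min(n,T)$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $T$, $t$, $\delta$, or the model within the class defined in Section \ref{sec:ass}.

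\section{Estimation via Principal Component Analysis}\label{sec:pca}

Let $\La_m:=(\la_1\cdots\la_m)'$ and $\La:=\La_n$. Then \eqref{eq:model} reads $\bm X=\bm F\La'+\bm E$, where $\bm X$ and $\bm E$ are $T\times n$, with rows $\mbf x_t'$, $\bm e_t'$ and columns $\bm x_i$, $\bm\varepsilon_i$. The columns of the PC estimator $\wh{\bm F}$ are $\sqrt T$ times the $r$ leading normalized eigenvectors of $\bm X\bm X'$, and $\wh\La:=T^{-1}\bm X'\wh{\bm F}$. The infeasible OLS estimators are $\wh\la_i^{\ols}:=\bm F^+\bm x_i$ and $\wh{\mbf F}_t^{\ols}:=\La^+\mbf x_t$.

Among the asymptotically equivalent versions of $\Hh$ \citep[Proposition 7]{Bar22}, we use $\Hh:=T^{-1}\bm F'\wh{\bm F}$. When it is invertible, we express the PC estimators in the coordinates of the model:
\begin{equation}\label{eq:tilde}
\wt\La:=\wh\La\Hh^{-1}=:\La+\bm U,\qquad \wt{\mbf F}_t:=\Hh\wh{\mbf F}_t=\wt\La^+\mbf x_t.
\end{equation}
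A subscript $m$ on $\wh\La$, $\wt\La$, or $\bm U$ selects the first $m$ rows.

\section{Assumptions}\label{sec:ass}

A model $\theta$ consists of an infinite sequence of loadings and the joint law of $\{\mbf F_t\}$ and $\{e_{it}\}$, $i\in\mathbb N$, $t\in\mathbb Z$. The number of factors $r$ and two constants $M\ge1$ and $n_0\ge r$ are given.

\begin{ass}[\textsc{common component}]\label{ass:c}$\,$
\begin{compactenum}[(a)]
\item $\nm{\la_i}\le M$ for all $i$, and the eigenvalues of $m^{-1}\La_m'\La_m$ lie in $[M^{-1},M]$ for all $m\ge n_0$.
\item $\E[\mbf F_t]=\mbf 0$ and $\E[\mbf F_t\mbf F_t']=\bm\Gamma^F$ for all $t$, where $\bm\Gamma^F$ has eigenvalues in $[M^{-1},M]$. Moreover, $\E\nm{T^{-1}\bm F'\bm F-\bm\Gamma^F}^2\le M/T$ for all $T$.
\end{compactenum}
\end{ass}

Part (a) makes the factors pervasive. Primitive conditions for part (b) are given by \citet[Appendix D]{Bar22}.

\begin{ass}[\textsc{idiosyncratic component}]\label{ass:e}
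The array $\{e_{it}\}$ has zero mean and is independent of $\{\mbf F_t\}$. With $u,v$ ranging over the pairs $(i,t)$:
\begin{compactenum}[(a)]
\item $\sup_u\sum_v\vert\E[e_ue_v]\vert\le M$;
\item $\mathrm{Var}(\sum_{u,v}b_{uv}e_ue_v)\le M\sum_{u,v}b_{uv}^2$ for every finitely supported real array $(b_{uv})$.
\end{compactenum}
\end{ass}

This allows for heteroskedasticity and for serial and cross-sectional correlation. Part (a) implies $\mathrm{Var}(\sum_ua_ue_u)\le M\sum_ua_u^2$. Given (a), part (b) holds, for a larger $M$, if the fourth-order cumulants are uniformly absolutely summable over three of their indices. We denote by $\mathcal P$ the class of models satisfying Assumptions \ref{ass:c} and \ref{ass:e}. The next two assumptions are used only where they are named.

\begin{ass}[\textsc{central limit theorems}]\label{ass:clt}
$n^{-1}\La'\La\to\bm\Sigma_\Lambda$ and, for all $i$ and $t$,
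\[
T^{-1/2}\textstyle\sum_{s=1}^T\mbf F_se_{is}\to_d\mathcal N(\mbf 0,\bm\Phi_i),\qquad n^{-1/2}\sum_{j=1}^n\la_je_{jt}\to_d\mathcal N(\mbf 0,\bm\Gamma_t),
\]
with $\bm\Phi_i$ and $\bm\Gamma_t$ positive definite.
\end{ass}

These are the CLTs in \citet[Assumptions F.3 and F.4]{Bai03}.

\begin{ass}[\textsc{canonical representation}]\label{ass:can}
$n^{-1}\La'\La\to\bm\Sigma_\Lambda$, and there is a matrix $\K_c$ such that $\K_c\K_c'=\bm\Gamma^F$, $\K_c'\bm\Sigma_\Lambda\K_c$ is diagonal with strictly decreasing entries, and $\La_r\K_c$ has a positive diagonal.
\end{ass}

This combines the usual condition of distinct eigenvalues with a sign convention. The matrix $\K_c$ is unique, and $\K_c'\la_i$ are the canonical loadings of \citet{BG26}.

We need the following facts about PCA. The rates are those of \citet{BN02} and \citet{Bai03}; we prove the moment versions in Appendix \ref{app:pca}. Let $\PP_F$ and $\E_F$ denote conditioning on $\bm F$. Let $\mathcal F$ be the event that the eigenvalues of $T^{-1}\bm F'\bm F$ lie in $[1/(2M),2M]$, and let $\mathcal G:=\{\nm{\bm E}^2\le nT/(32M^2)\}$.

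\begin{prop}\label{prop:pca}
For $\theta\in\mathcal P$ and $n\ge n_0$:
\begin{compactenum}[(a)]
\item $\PP(\mathcal F^c)\le C/T$, and $\PP_F(\mathcal G^c)\le C/N$ on $\mathcal F$. On $\mathcal F\cap\mathcal G$, the singular values of $\Hh$ and of $n^{-1/2}\wt\La$ lie in $[c,C]$. Moreover, $\Hh\Hh'-\bm\Gamma^F=o_{\PP}(1)$ as $N\to\infty$.
\item On $\mathcal F$, $\big(\E_F[\nm{\bm W'\bm U}_F^{4/3}1_{\mathcal G}]\big)^{3/4}\le C\nm{\bm W}_F/\sqrt N$ for every non-random matrix $\bm W$ with $n$ rows.
\item $\E[\nm{\wt{\mbf F}_t-\wh{\mbf F}_t^{\ols}}1_{\mathcal F\cap\mathcal G}]\le C/N$, and $\wt\la_i-\wh\la_i^{\ols}=O_{\PP}(1/N)$.
\end{compactenum}
\end{prop}

\section{Identification of loadings and factors: the optimal rate}\label{sec:id}

For an invertible $\bm A$, let $\theta\bm A$ be the model with loadings $\bm A'\la_i$, factors $\bm A^{-1}\mbf F_t$, and the same idiosyncratic components. It generates the same data as $\theta$. A population restriction picks one representation from each such family. We allow the choice to depend on a \emph{seed} $\omega$, that is, a random element with a known law, independent of the data and available to the statistician.

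\begin{defn}\label{def:rule}
An \emph{identification rule} with bound $\kappa$ is a measurable map $\K=\K(\theta,\omega)$ into the $r\times r$ matrices with $\nm\K,\nm{\K^{-1}}\le\kappa$, such that
\[
\K(\theta\bm A,\omega)=\bm A^{-1}\K(\theta,\omega)\qquad\text{whenever }\theta,\theta\bm A\in\mathcal P.
\]
The identified loadings and factors are $\la_i^*:=\K'\la_i$ and $\mbf F_t^*:=\K^{-1}\mbf F_t$. The rule is \emph{fixed} if it does not depend on $n$ and $T$, and \emph{deterministic} if it does not depend on $\omega$.
\end{defn}

The displayed condition says that $\la_i^*$ and $\mbf F_t^*$ are the same for $\theta$ and $\theta\bm A$. The bound $\kappa$ prevents a rule from reducing the error by shrinking its target. A rule may use all the loadings and any feature of the laws of the two components, and it need not be continuous. It may not use the realized factors. For example, $\K_c$ is a fixed deterministic rule on the models satisfying Assumption \ref{ass:can}.

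Let $d(\bm u,\bm v):=\min_{\bm S}\nm{\bm u-\bm S\bm v}$, where $\bm S$ ranges over the signed permutation matrices. Define
\[
\mathcal R_{n,T}(\delta):=\inf_{\K}\ \inf_{\check{\mbf F}_t}\ \sup_{\theta\in\mathcal P}\ \E\min\{d(\check{\mbf F}_t,\mbf F^*_t),\delta\}.
\]
The infima are over all rules with bound $\kappa$ and all functions of $(\bm X,\omega)$, and the expectation includes the seed. Our main result is the following (see Appendices \ref{app:low} and \ref{app:up} for a proof).

\begin{theorem}\label{th:main}
Let $r\ge2$, $n_0\ge r+2$, $M\ge M_r$, and $\kappa\ge4\sqrt M$, where $M_r$ depends only on $r$. There are $c,C>0$, depending only on $(r,M,n_0,\kappa)$, such that, for all $n\ge n_0$, $1\le t\le T$, and $\delta\in(0,1]$,
\[
c\min\Big\{\delta,\frac1{\sqrt n}+\sqrt{\frac\delta T}\Big\}\le\mathcal R_{n,T}(\delta)\le C\min\Big\{\delta,\frac1{\sqrt n}+\sqrt{\frac\delta T}\Big\}.
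\]
One fixed rule and one estimator attain the upper bound for all $\delta$, with the Euclidean distance in place of $d$. The lower bound holds for the risk averaged over a family $\Theta\subset\mathcal P$ of serially independent Gaussian models with $e_{it}$ i.i.d.\ $\mathcal N(0,1)$. Neither $\Theta$ nor the averaging measure depends on $n$, $T$, or $\delta$.
\end{theorem}

\begin{cor}\label{cor:rate}
Under the conditions of Theorem \ref{th:main}, fix $t$ and a sequence $n,T\to\infty$.
\begin{compactenum}[(a)]
\item Some fixed rule and estimator satisfy $\check{\mbf F}_t-\mbf F_t^*=O_{\PP}(n^{-1/2}+T^{-1})$, uniformly on $\mathcal P$.
\item No sequence of rules and estimators satisfies $d(\check{\mbf F}_t,\mbf F_t^*)=o_{\PP}(T^{-1})$ at every $\theta\in\Theta$.
\end{compactenum}
Hence, there is a rule whose factors can be estimated $\sqrt n$-consistently at every $\theta\in\mathcal P$ if and only if $\sqrt n/T$ is bounded.
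\end{cor}

\paragraph{Proof.} For (a), apply Markov's inequality with $\delta=x(n^{-1/2}+T^{-1})$ and $x\ge1$: the error exceeds $\delta$ with probability at most $Cx^{-1/2}$. For (b), take $\delta=1/T$. The average of $\E\min\{Td,1\}$ over $\Theta$ is then at least $c$, so by dominated convergence this expectation cannot vanish at every $\theta$. If $\sqrt n/T$ is unbounded, apply (b) along a subsequence on which it diverges. $\Box$\medskip

The term in $T$ comes from identification alone. In the family $\Theta$, the column space of $\bm F$ is recovered exactly as $n\to\infty$, even for fixed $T>r$. The difficulty is to locate the selected basis within that space. The proof builds a chain of about $\sqrt{\delta T}$ models in which each two neighbours can be made to generate the same data set. The last model is the first one rotated by an angle of order $\delta$. Every rule must undo that rotation, so some pair of neighbours must disagree by $\delta/\sqrt{\delta T}$ on average.

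Without a seed the barrier is higher (see Appendix \ref{app:det} for a proof).

\begin{theorem}\label{th:det}
Let $r\ge2$, let $\K$ be a fixed deterministic rule on $\Theta$, fix $t$, and let $T\to\infty$ with any $n=n(T)\ge r+2$.
\begin{compactenum}[(a)]
\item No estimator satisfies $\sqrt T(\check{\mbf F}_t-\mbf F_t^*)=o_{\PP}(1)$ at every $\theta\in\Theta$.
\item No estimator satisfies $\sqrt T(\check\la_i-\K'\wh\la_i^{\ols})=o_{\PP}(1)$, for $i=1,\ldots,r+2$, at every $\theta\in\Theta$.
\end{compactenum}
The same holds with $\Theta$ replaced by any non-empty open subset.
\end{theorem}

In part (b), $\K'\wh\la_i^{\ols}$ is the OLS coefficient of $x_{it}$ on the identified factors. Thus the loss of the OLS expansion, which \citet{Bar22} finds for particular population restrictions, occurs for every fixed deterministic one. The last sentence of the theorem covers restrictions defined only on part of the parameter space, such as setting the first $r$ rows of the loadings to $\I_r$.

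\section{An optimal identification rule}\label{sec:rule}

The rule is an infinite product of small corrections. The correction at scale $m$ is a function of the first $m$ rows of the current loadings. It has size $O(1/m)$, and it responds to a small change of basis by cancelling it. A sawtooth function of small amplitude and unit slope does this in one dimension. The difficulty is to do it in dimension $mr$ while responding very little to the estimation error in the $m$ rows. We use phases of random determinants for this purpose.

\paragraph{The correction.} Fix $b\ge1$, and let $\mathcal S_m$ be the set of $m\times r$ matrices $\bm L=(\bm\ell_1\cdots\bm\ell_r)$ such that $m^{-1/2}\bm L$ has singular values in $[1/b,b]$. The seed at scale $m$ consists of $m\times m$ matrices $\bm G_1,\ldots,\bm G_{m+1}$ with standard complex Gaussian entries and of $r^2$ uniform angles $u_{pq}$, all independent. Put $g(\bm z):=\det(\sum_jz_j\bm G_j)$. For $\bm L\in\mathcal S_m$ and $p,q\le r$, define
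\[
\bm w_{pq}:=\frac{\bm\ell_p+\ii\bm\ell_q}{2b\sqrt m},\qquad
\bm z_{pq}:=\begin{pmatrix}\bm w_{pq}\\ \sqrt{1-\nm{\bm w_{pq}}^2}\end{pmatrix},\qquad
Y_{pq}:=g(\bm z_{pq})\exp\Big\{\ii\Big(\frac{\bm\ell_p'\bm\ell_q}{4b^2}+u_{pq}\Big)\Big\}.
\]
Here $\nm{\bm w_{pq}}^2\le1/2$, and $\bm z_{pq}$ is a unit vector. The correction is
\begin{equation}\label{eq:B}
\bm B_m(\bm L):=2b^2(\bm L'\bm L)^{-1}\bm\Psi(\bm L),\qquad[\bm\Psi(\bm L)]_{pq}:=\Arg Y_{pq},
\end{equation}
and $\bm B_m(\bm L):=\mbf 0$ outside $\mathcal S_m$. It always satisfies $\nm{\bm B_m(\bm L)}\le2\pi rb^4/m$. Its key property is the following (see Appendix \ref{app:B} for a proof).

\begin{lem}\label{lem:B}
Let $\bm L$ and $\bm L+\bm\Delta$ be non-random elements of $\mathcal S_m$. There is an event $\mathcal J$, defined measurably in $(\bm L,\bm\Delta)$ and the seed at scale $m$, such that
\[
\PP(\mathcal J)\le C(\nm{\bm L'\bm\Delta}_F+\nm{\bm\Delta}_F),\qquad
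\E\big[\nm{\bm B_m(\bm L+\bm\Delta)-\bm B_m(\bm L)-\bm L^+\bm\Delta}1_{\mathcal J^c}\big]\le\frac{C\nm{\bm\Delta}_F}m,
\]
where $C$ depends only on $r$ and $b$.
\end{lem}

\paragraph{The starting rule.} We start from a fixed rule $\K_0$ with bound $\kappa_0$ and from an invertible matrix $\wh\K_0$ computed from the data and the seed of $\K_0$. Two choices are used.
\begin{compactenum}
\item[U.] \emph{Universal start.} Let $\bm P$ be the orthogonal projector on the columns of $\La_{n_0}$. Round its entries to the nearest points of a grid of mesh $1/(4n_0)$ with a uniform random shift. Let $\bm W$ be an $n_0\times r$ matrix with orthonormal columns, chosen measurably from the rounded matrix, such that $\bm W\bm W'$ is closest to it in Frobenius norm. Set $\K_0:=\sqrt{n_0}(\bm W'\La_{n_0})^{-1}$. Since $\nm{\bm W\bm W'-\bm P}_F\le1/4$, this is a rule with bound $\kappa_0=2\sqrt M$. Let $\wh\K_0$ be the same function of $\wh\La_{n_0}$, or $\I_r$ if $\wh\La_{n_0}$ has rank below $r$.
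\item[C.] \emph{Canonical start.} Under Assumption \ref{ass:can}, set $\K_0:=\K_c$ and $\kappa_0=\sqrt M$. Let $\wh\K_0$ be a diagonal sign matrix that makes the diagonal of $\wh\La_r\wh\K_0$ non-negative.
\end{compactenum}

\paragraph{The rule and the estimator.} Let $b:=8\kappa_0\sqrt M$ and $m_k:=2^km_0$, with an integer $m_0\ge\max(n_0,4\pi rb^4)$. Draw independent seeds for the start and for each scale $m_k$, $k\ge1$. Define
\begin{equation}\label{eq:rec}
\K_k:=\K_{k-1}\{\I_r-\bm B_{m_k}(\La_{m_k}\K_{k-1})\},\qquad \K:=\lim_{k\to\infty}\K_k.
\end{equation}
The norms of the corrections sum to at most $1/2$. So the limit exists, all $\K_k$ and $\K$ have bound $2\kappa_0$, and $\nm{\K_k^{-1}\K-\I_r}\le4\pi rb^4/m_k$ for $k\ge0$. By induction, $\La_{m_k}\K_{k-1}$ is the same for $\theta$ and $\theta\bm A$. Hence $\K$ is a fixed rule.

The estimator runs \eqref{eq:rec} with the same seeds, with $\wh\La$ in place of $\La$ and $\wh\K_0$ in place of $\K_0$, for all $k\ge1$ with $m_k\le N$. Let $\wh\K$ be the last matrix obtained, and set
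\[
\wh\la_i^*:=\wh\K'\wh\la_i,\qquad\wh{\mbf F}_t^*:=\wh\K^{-1}\wh{\mbf F}_t,\qquad\Hh^*:=\K^{-1}\Hh\wh\K.
\]
This adds $O(r^2N^3)$ arithmetic operations to PCA. By \eqref{eq:tilde},
\begin{equation}\label{eq:star}
\wh\la_i^*=\Hh^{*\prime}\K'\wt\la_i,\qquad\wh{\mbf F}_t^*=(\Hh^*)^{-1}\K^{-1}\wt{\mbf F}_t.
\end{equation}
So $\Hh^*$ takes the place of $\Hh$ for the identified quantities. The next result bounds its distance from the identity (see Appendix \ref{app:H} for a proof).

\begin{theorem}\label{th:H}
Let $m_0$ exceed a constant depending only on $(r,M,n_0)$.
\begin{compactenum}[(a)]
\item With the universal start, for all $n\ge n_0$, $T\ge r$, and $\delta\in(0,1]$,
\[
\sup_{\theta\in\mathcal P}\PP(\nm{\Hh^*-\I_r}>\delta)\le\frac C{\sqrt{\delta\min(n,T)}},
\]
where $C$ depends only on $(r,M,n_0,m_0)$. On $\mathcal F$ the same bound holds for $\PP_F$.
\item Let $\eta>0$. With the canonical start, $m_0$ large enough, and $\Arg$ in \eqref{eq:B} replaced at each scale by a suitable continuous function, the following holds on the models in $\mathcal P$ that satisfy Assumption \ref{ass:can}. For every seed, $\nm{\K_c^{-1}\K-\I_r}\le\eta$, and $\K_c^{-1}\K$ is a continuous function of the canonical loadings under coordinatewise convergence. Moreover, $\Hh^*-\I_r=O_{\PP}(1/\min(n,T))$ as $n,T\to\infty$.
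\end{compactenum}
\end{theorem}

\section{Asymptotic normality}\label{sec:clt}

Let $\bm\Theta_i^{\ols}:=(\bm\Gamma^F)^{-1}\bm\Phi_i(\bm\Gamma^F)^{-1}$ and $\bm\Pi_t^{\ols}:=\bm\Sigma_\Lambda^{-1}\bm\Gamma_t\bm\Sigma_\Lambda^{-1}$. In the identified representation, the infeasible OLS estimators have asymptotic covariances $\bm\Theta_i^*:=\K'\bm\Theta_i^{\ols}\K$ and $\bm\Pi_t^*:=\K^{-1}\bm\Pi_t^{\ols}(\K^{-1})'$.

\begin{theorem}\label{th:clt}
Let Assumptions \ref{ass:c} through \ref{ass:clt} hold. Use the rule of Theorem \ref{th:H}(a) or, under Assumption \ref{ass:can}, that of Theorem \ref{th:H}(b). For given $i$ and $t$, as $n,T\to\infty$,
\[
\wh\la_i^*-\K'\wh\la_i^{\ols}=O_{\PP}(1/N),\qquad\wh{\mbf F}_t^*-\K^{-1}\wh{\mbf F}_t^{\ols}=O_{\PP}(1/N).
\]
Consequently:
\begin{compactenum}[(a)]
\item if $\sqrt T/n\to0$, then $\sqrt T(\bm\Theta_i^*)^{-1/2}(\wh\la_i^*-\la_i^*)\to_d\mathcal N(\mbf 0,\I_r)$;
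\item if $\sqrt n/T\to0$, then $\sqrt n(\bm\Pi_t^*)^{-1/2}(\wh{\mbf F}_t^*-\mbf F_t^*)\to_d\mathcal N(\mbf 0,\I_r)$.
\end{compactenum}
\end{theorem}

\paragraph{Proof.} The two expansions follow from \eqref{eq:star}, Theorem \ref{th:H}, and Proposition \ref{prop:pca}(c). In (a) we have $\sqrt T/N\to0$, so the statistic equals
\[
\big\{(\bm\Theta_i^*)^{-1/2}\K'(\bm\Theta_i^{\ols})^{1/2}\big\}\,\sqrt T(\bm\Theta_i^{\ols})^{-1/2}(\wh\la_i^{\ols}-\la_i)+o_{\PP}(1).
\]
The matrix in braces is orthogonal, independent of the data, and free of $n$ and $T$. The vector it multiplies is asymptotically standard normal by Assumptions \ref{ass:c}(b) and \ref{ass:clt}. Part (b) follows in the same way from $\sqrt n/N\to0$. $\Box$

\section{Implications for inference}\label{sec:inf}

Table \ref{tab} compares Theorems \ref{th:H} and \ref{th:clt} with the results of \citet[Proposition 13 and Section 11]{Bar22}. The new rule matches the sample restriction while leaving the factors random and the loadings independent of the sample.

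\begin{table}[ht]
\centering\small
\caption{Identifying restrictions and validity of the OLS limits}\label{tab}\smallskip
\begin{tabular}{l|c|c|c|c}
\hline\hline
Restriction&Population&Rate of $\Hh$ or $\Hh^*$&Loadings&Factors\\\hline
$T^{-1}\bm F'\bm F=\I_r$, $\La'\La$ diagonal&no&$\min(n,T)$&$\sqrt T/n\to0$&$\sqrt n/T\to0$\\
$\bm\Gamma^F=\I_r$, $\La'\La$ diagonal&yes&$\min(n,\sqrt T)$&lost&$n/T\to0$\\
$\bm\Gamma^F=\I_r$, $\bm\Sigma_\Lambda$ diagonal&yes&$\min(\sqrt n,\sqrt T)$&lost&lost\\
Rule \eqref{eq:rec}&yes&$\min(n,T)$&$\sqrt T/n\to0$&$\sqrt n/T\to0$\\
\hline\hline
\end{tabular}
\end{table}

No new covariance estimator is needed. If $\wh{\bm\Theta}_i$ is a usual estimator for the PC loadings, in the sense that $\wh{\bm\Theta}_i-\Hh'\bm\Theta_i^{\ols}\Hh=o_{\PP}(1)$, then $\wh\K'\wh{\bm\Theta}_i\wh\K$ is consistent for $\bm\Theta_i^*$, because $\Hh\wh\K=\K\Hh^*$. The factors are treated likewise. Since the rule is fixed, two investigators who share its constants and its seed estimate the same loadings from different periods or from panels of different sizes. They do not have to align their estimates.

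Four qualifications apply. First, the intervals cover $\la_i^*$ and $\mbf F_t^*$. These can be placed within any fixed relative distance $\eta$ of the canonical quantities, but inference on the canonical quantities themselves still requires the results of \citet{BG26}. Second, probabilities include the seed. By Markov's inequality, for each model, the conditional coverage given the seed converges in probability to its nominal level. By Theorem \ref{th:det}, no single seed gives the OLS expansion at every model. Third, the rule uses the order in which the series are listed. Fourth, our constants are large, and we make no claim about performance in small samples.

\appendix
\section{Proofs of main results}\label{app:main}

\subsection{Proof of Theorem \ref{th:main}: lower bound}\label{app:low}

\paragraph{Step 1: the family $\Theta$.} Identify the first two coordinates of $\mathbb R^r$ with $\mathbb C$. Let $\bm R_\alpha$ multiply them by $e^{\ii\alpha}$ and fix the other coordinates. Let $\mathbb S$ be the unit sphere of $\mathbb C^2$. For $\bm z=(z_1,z_2)\in\mathbb S$, let $\La(\bm z)$ be the $(r+2)\times r$ matrix whose rows are $z_1,z_2,\ii z_1,\ii z_2$, padded with zeros, followed by the last $r-2$ standard basis vectors. Then
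\begin{equation}\label{eq:block}
\La(\bm z)'\La(\bm z)=\I_r,\qquad\nm{\La(\bm z)-\La(\bm y)}=\nm{\bm z-\bm y},\qquad\La(e^{\ii\vartheta}\bm z)=\La(\bm z)\bm R_\vartheta'.
\end{equation}
Let $\Theta:=(\mathbb R/2\pi\mathbb Z)\times\mathbb S^{\mathbb N}$, with the product topology and the uniform product measure. In the model $\theta=(\alpha,\bm z_1,\bm z_2,\ldots)$, the loadings are the stacked blocks $\La(\bm z_j)$, the factors are i.i.d.\ $\mathcal N(\mbf 0,\bm R_\alpha\mathrm{diag}(r,\ldots,1)\bm R_\alpha')$, and the $e_{it}$ are i.i.d.\ $\mathcal N(0,1)$. For $n_0\ge r+2$ and $M\ge M_r$, these models belong to $\mathcal P$.

The model $\theta_\vartheta:=(\alpha+\vartheta,e^{\ii\vartheta}\bm z_1,e^{\ii\vartheta}\bm z_2,\ldots)$ equals $\theta\bm R_{-\vartheta}$. So every rule satisfies
\begin{equation}\label{eq:equiv}
\K(\theta_\vartheta)=\bm R_\vartheta\K(\theta).
\end{equation}
Fix a rule and an estimator, and let $\bar{\mathcal R}(\delta)$ be their risk averaged over $\Theta$. The seed is independent of everything constructed below and is omitted from the notation.

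\paragraph{Step 2: a path that ends in a rotation.} Suppose first that $\delta\ge1/T$. Put $k:=\lceil4\sqrt{\delta T}\rceil\ge4$ and $s:=s_0\delta$, where $s_0\le1/9$ is a small constant depending on $r$ and $\kappa$. Let $\bm v_l:=(\sqrt{1-s},\sqrt s\,e^{2\pi\ii l/k})$, and write
\[
\bm v_{l-1}^\dagger\bm v_l=1-s+se^{2\pi\ii/k}=:\varrho e^{\ii\gamma},\qquad0<\varrho<1.
\]
Since $4/k\le\sin(2\pi/k)\le2\pi/k$ and the real part is at least $3/4$, we have $4s/k\le\gamma\le9s/k$. Set $\bm w_l:=e^{-\ii l\gamma}\bm v_l$ and $\vartheta:=-k\gamma$. Then
\begin{equation}\label{eq:loop}
\bm w_{l-1}^\dagger\bm w_l=\varrho,\qquad\nm{\bm w_l-\bm w_{l-1}}\le\frac{2\pi\sqrt s}k\le2\sqrt{\frac{s_0}T},\qquad\bm w_k=e^{\ii\vartheta}\bm w_0,\qquad4s\le\vert\vartheta\vert\le9s.
\end{equation}
Let $\bm Q$ be Haar distributed on the unitary $2\times2$ matrices. The law of $(\bm Q\bm w_{l-1},\bm Q\bm w_l)$ depends only on the Gram matrix of the two vectors, which is real and the same for all $l$. Call this law $\nu$. It is symmetric, has uniform marginals, and gives no mass to the diagonal.

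\paragraph{Step 3: a chain of models.} Draw independently a uniform angle $\alpha$, Haar matrices $\bm Q_j$, and a fair coin for each block $j$. For $l=0,\ldots,2k$, put $\alpha^l:=\alpha+l\vartheta/(2k)$ and
\[
\bm z_j^l:=\bm Q_j\bm w_{\min(l,k)}\ \text{ if coin $j$ is heads},\qquad\bm z_j^l:=\bm Q_j\bm w_{\max(l-k,0)}\ \text{ otherwise}.
\]
Each $\theta^l:=(\alpha^l,\bm z_1^l,\bm z_2^l,\ldots)$ is uniform on $\Theta$, and $\theta^{2k}=(\theta^0)_\vartheta$. For each $l\ge1$, the pairs $(\bm z_j^{l-1},\bm z_j^l)$ are i.i.d.\ over $j$. With probability $1/2$ a pair has law $\nu$. Otherwise its two elements are equal and uniform.

\paragraph{Step 4: neighbours share a data set.} Draw $\bm f$ uniformly from the unit ball of $\mathbb R^r$, independently of the chain. For each $l\ge1$ we construct $(\bm F^l,\bm X^l)$ such that row $t$ of $\bm F^l$ is $\bm f'$, and the following holds:
\begin{equation}\label{eq:dom}
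\text{for }\theta=\theta^{l-1}\text{ and for }\theta=\theta^l,\text{ the law of }(\bm F^l,\bm X^l)\text{ given }\theta\text{ is at most }C\,\PP_\theta.
\end{equation}
Here $\PP_\theta$ is the law of $(\bm F,\bm X)$ under $\theta$, and $C$ depends only on $r$.

Consider the two densities of the other $T-1$ rows of $\bm F$ under $\alpha^{l-1}$ and $\alpha^l$. Since $\vert\alpha^l-\alpha^{l-1}\vert\le2s_0/\sqrt T$, their Kullback--Leibler divergence is at most $Cs_0^2$. So their total variation distance is at most $1/4$ for small $s_0$. Restrict their minimum to the matrices with squared Frobenius norm at most $8r^2T$. By Markov's inequality, the mass that remains is at least $1/2$. Draw the $T-1$ rows from this density, normalized, independently of $\bm f$ and of the blocks. The law of $\bm F^l$ is then at most $C$ times the law of $\bm F$ under either angle, and $\nm{\bm F^l}_F\le3r\sqrt T$.

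Now condition on $\bm F^l$. Let $p_{\bm z}$ be the density of a $T\times(r+2)$ block of data, which is Gaussian with mean $\bm F^l\La(\bm z)'$ and identity covariance. By \eqref{eq:block} and \eqref{eq:loop}, the two means differ by at most $6r\sqrt{s_0}\le1$ in Frobenius norm when $(\bm z,\bm y)\sim\nu$. Hence $\int\min(p_{\bm z},p_{\bm y})\ge1/2$. Define
\[
q_{\bm z,\bm y}:=\frac{\min(p_{\bm z},p_{\bm y})}{\int\min(p_{\bm z},p_{\bm y})}\quad(\bm z\ne\bm y),\qquad q_{\bm z,\bm z}:=2p_{\bm z}-\int q_{\bm z,\bm y}\,\nu(\mathrm d\bm y\mid\bm z).
\]
Since $q_{\bm z,\bm y}\le2p_{\bm z}$, the function $q_{\bm z,\bm z}$ is also a probability density. Draw the data blocks independently, block $j$ from $q_{\bm z_j^{l-1},\bm z_j^l}$, and let $\bm X^l$ consist of the first $n$ columns. Given only $\bm z_j^{l-1}=\bm z$, block $j$ has density
\[
\tfrac12q_{\bm z,\bm z}+\tfrac12\textstyle\int q_{\bm z,\bm y}\,\nu(\mathrm d\bm y\mid\bm z)=p_{\bm z}.
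\]
The same is true given only $\bm z_j^l=\bm z$, because $\nu$ and $q$ are symmetric. The pairs are independent over $j$. So, given $\bm F^l$ and either one of the two models, $\bm X^l$ has exactly the conditional law that this model prescribes. This proves \eqref{eq:dom}, with a constant free of $n$.

\paragraph{Step 5: summing along the chain.} Let $\bm y_l:=\K(\theta^l)^{-1}\bm f$, and let $d_\delta:=\min(d,\delta)$, which is a pseudometric. By \eqref{eq:dom}, both $\E d_\delta(\check{\mbf F}_t(\bm X^l),\bm y_{l-1})$ and $\E d_\delta(\check{\mbf F}_t(\bm X^l),\bm y_l)$ are at most $C\bar{\mathcal R}(\delta)$. Therefore,
\begin{equation}\label{eq:sum}
\E d_\delta(\bm y_0,\bm y_{2k})\le4kC\bar{\mathcal R}(\delta).
\end{equation}
Write $\K=\K(\theta^0)$, so that $\bm y_{2k}=\K^{-1}\bm R_{-\vartheta}\bm f$ by \eqref{eq:equiv}. For every matrix $\bm A\ne\mbf 0$ we have $\PP(\nm{\bm A\bm f}\le u\nm{\bm A})\le Cu$. Also, $\nm{\I_r-\bm S}\ge1$ for every signed permutation $\bm S\ne\I_r$. So there is $u>0$, depending only on $r$, such that the following event has probability at least $1/2$: the first two coordinates of $\bm f$ have norm at least $u$, and $\nm{(\I_r-\bm S)\K^{-1}\bm f}\ge u/\kappa$ for all $\bm S\ne\I_r$. On this event, if $9s_0\le u/(2\kappa^2)$,
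\[
\nm{\bm y_{2k}-\bm y_0}\ge\frac{u\vert\vartheta\vert}{2\kappa},\qquad\nm{\bm y_{2k}-\bm S\bm y_0}\ge\frac u\kappa-\kappa\vert\vartheta\vert\ge\frac u{2\kappa}\quad(\bm S\ne\I_r).
\]
The left side of \eqref{eq:sum} is thus at least $c\delta$. As $k\le5\sqrt{\delta T}$, we get $\bar{\mathcal R}(\delta)\ge c\sqrt{\delta/T}$. For $\delta<1/T$, the inequality $d_\delta\ge\delta T\,d_{1/T}$ gives $\bar{\mathcal R}(\delta)\ge c\delta$.

\paragraph{Step 6: the term in $n$.} Given $\theta$, $\bm X$, and the seed, $\mbf F_t$ is Gaussian with covariance $((\bm\Gamma^F)^{-1}+\La'\La)^{-1}$, whose eigenvalues are at least $1/(n+1)$. A union bound over $\bm S$ shows that $d(\check{\mbf F}_t,\mbf F^*_t)>c/\sqrt n$ with probability at least $1/2$. Hence $\bar{\mathcal R}(\delta)\ge c\min(\delta,n^{-1/2})$. Together with Step 5, this proves the lower bound. $\Box$

\subsection{Proof of Theorem \ref{th:det}}\label{app:det}

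Let $\ell_T(\theta):=\nm{\check{\mbf F}_t-\K(\theta)^{-1}\mbf F_t}$ in case (a), and $\ell_T(\theta):=\nm{\check\La_{r+2}-\wh\La^{\ols}_{r+2}\K(\theta)}$ in case (b). Both are functions of $(\bm F,\bm X)$. Suppose that $\sqrt T\ell_T(\theta)\to0$ in $\PP_\theta$-probability for every $\theta$ in a non-empty open set $\Theta_0\subset\Theta$. All models below lie in $\Theta_0$.

\paragraph{Step 1: comparing two models.} For $T$ larger than a constant $T_0$, we claim that
\begin{equation}\label{eq:two}
\nm{\K(\theta)-\K(\bar\theta)}\le Cx
\end{equation}
whenever $\PP_\theta$ and $\PP_{\bar\theta}$ are within $1/2$ in total variation, $\PP_\theta(\ell_T(\theta)>x)\le0.1$, and $\PP_{\bar\theta}(\ell_T(\bar\theta)>x)\le0.1$. Indeed, both errors are then at most $x$ with $\PP_\theta$-probability at least $0.3$. In case (a), this event implies $\nm{(\K(\theta)^{-1}-\K(\bar\theta)^{-1})\mbf F_t}\le2x$. The claim follows because unit-norm linear combinations of $\mbf F_t$ have uniformly bounded densities. In case (b), it implies $\nm{\wh\La^{\ols}_{r+2}(\K(\theta)-\K(\bar\theta))}\le2x$. The claim follows because $\sigma_r(\wh\La^{\ols}_{r+2})\ge1/2$ with probability above $0.7$ for $T\ge T_0$, by \eqref{eq:block}.

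\paragraph{Step 2: continuity on an open set.} For $j\ge T_0$, let
\[
\mathcal C_j:=\{\theta:\PP_\theta(\ell_T(\theta)>T^{-1/2})\le0.1\text{ for all }T\ge j\}.
\]
These sets cover $\Theta_0$. Let $\theta^{(l)}\in\mathcal C_j$ converge to $\theta$. For each $T$, $\PP_{\theta^{(l)}}\to\PP_\theta$ in total variation, since only finitely many blocks are observed. By \eqref{eq:two}, $\limsup_l\nm{\K(\theta^{(l)})-\K(\theta)}\le C/\sqrt T$ for all large $T$. So $\K(\theta^{(l)})\to\K(\theta)$, and Fatou's lemma gives $\theta\in\mathcal C_j$. Thus $\mathcal C_j$ is closed in $\Theta_0$, and $\K$ is continuous on it.

By Baire's theorem, some $\mathcal C_j$ contains a non-empty open set $\mathcal V$. We may take $\mathcal V$ to be a product of an arc, finitely many spherical caps, and copies of $\mathbb S$.

\paragraph{Step 3: $\K$ is constant on $\mathcal V$.} Let $\theta(u)$, $u\in[0,1]$, be a smooth path in $\mathcal V$ that moves finitely many coordinates. The Kullback--Leibler divergence between $\PP_{\theta(u)}$ and $\PP_{\theta(u+h)}$ is at most $Th^2$ times a constant depending on the path. So their total variation distance is at most $1/2$ for $h=c_0/\sqrt T$ with $c_0$ small. By \eqref{eq:two}, the quotients
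\[
\bm D_T(u):=h^{-1}\{\K(\theta(u+h))-\K(\theta(u))\}
\]
are bounded uniformly in $u$ and $T\ge j$.

For each $\epsilon>0$, the set of $u$ with $\PP_{\theta(u)}(\ell_T(\theta(u))>\epsilon/\sqrt T)>0.1$ has Lebesgue measure tending to zero, by dominated convergence. So \eqref{eq:two} also gives $\bm D_T\to\mbf 0$ in measure. By continuity of $\K$,
\[
\K(\theta(1))-\K(\theta(0))=\lim_{T\to\infty}\int_0^{1-h}\bm D_T(u)\,\mathrm du=\mbf 0.
\]
The points reached by such paths from a given point are dense in $\mathcal V$, so $\K$ is constant on $\mathcal V$. But $\theta_\vartheta\in\mathcal V$ for $\theta\in\mathcal V$ and small $\vartheta\ne0$, which contradicts \eqref{eq:equiv}. $\Box$

\subsection{Proof of Theorem \ref{th:H}}\label{app:H}

Condition on $\bm F$ and suppose that $\mathcal F$ holds. Let $\wh\K_k$ be the matrices produced by the estimator, and put $\wt\K_k:=\Hh\wh\K_k$. On $\mathcal G$, these satisfy \eqref{eq:rec} with $\wt\La$ in place of $\La$. Define $d_k:=\nm{\wt\K_k-\K_k}$ and $\beta:=\E_F[\min(d_0,1)1_{\mathcal G}]$.

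\paragraph{Step 1: a good event.} Let $\mathcal A_0$ be the event that $\mathcal G$ holds, $d_0\le1/(2\kappa_0)$, and $\nm{\bm U_{m_k}}^2\le m_k/(4M)$ for all $k\ge1$ with $m_k\le N$. Apply Proposition \ref{prop:pca}(b) with $\bm W$ equal to $\I_m$ or $\La_m$, padded with zero rows. This gives
\begin{equation}\label{eq:U}
\E_F[(\nm{\bm U_m}_F+\nm{\La_m'\bm U_m}_F)1_{\mathcal G}]\le C\sqrt{m/N}.
\end{equation}
With Markov's inequality for the moment of order $4/3$, it also gives
\[
\PP_F(\mathcal A_0^c)\le C(N^{-1}+\beta+N^{-2/3}\log N)\le C(N^{-1/2}+\beta).
\]
On $\mathcal A_0$, all $\wt\K_k$ and their inverses have norm at most $4\kappa_0$. The singular values of $m_k^{-1/2}\wt\La_{m_k}$ lie in $[1/(2\sqrt M),2\sqrt M]$. So both recursions evaluate the corrections inside $\mathcal S_{m_k}$. Summing the remaining corrections in both, we get, on $\mathcal A_0$ and for $m_k\le N$,
\begin{equation}\label{eq:tail}
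\nm{\Hh^*-\I_r}\le C_0(d_k+1/m_k).
\end{equation}

\paragraph{Step 2: one scale.} Let $m=m_k\le N$ and $\bm L:=\La_m\K_{k-1}$. Put
\[
\bm\Delta:=\wt\La_m\wt\K_{k-1}-\bm L=\La_m(\wt\K_{k-1}-\K_{k-1})+\bm U_m\wt\K_{k-1}.
\]
On $\mathcal A_0$,
\[
\nm{\bm\Delta}_F\le C(\sqrt m\,d_{k-1}+\nm{\bm U_m}_F),\qquad\nm{\bm L'\bm\Delta}_F\le C(m\,d_{k-1}+\nm{\La_m'\bm U_m}_F).
\]
The seed at scale $m$ is independent of the data and of the earlier seeds, so Lemma \ref{lem:B} applies conditionally on them. Let $\mathcal J_k$ be its event, and let $\bm\rho:=\bm B_m(\bm L+\bm\Delta)-\bm B_m(\bm L)-\bm L^+\bm\Delta$. We have
\[
\K_{k-1}\bm L^+\bm\Delta=\La_m^+\bm\Delta=\wt\K_{k-1}-\K_{k-1}+\La_m^+\bm U_m\wt\K_{k-1}.
\]
So the previous discrepancy cancels to first order when we subtract the two recursions:
\[
\wt\K_k-\K_k=-(\wt\K_{k-1}-\K_{k-1})\bm B_m(\bm L+\bm\Delta)-\La_m^+\bm U_m\wt\K_{k-1}-\K_{k-1}\bm\rho.
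\]
Put $\mathcal A_k:=\mathcal A_{k-1}\cap\mathcal J_k^c$ and $a_k:=\E_F[d_k1_{\mathcal A_k}]$. Lemma \ref{lem:B} and \eqref{eq:U} give
\begin{equation}\label{eq:contr}
a_k\le\frac{C_1a_{k-1}}{\sqrt{m_k}}+\frac C{\sqrt{m_kN}},\qquad\PP_F(\mathcal A_{k-1}\setminus\mathcal A_k)\le C\Big(m_ka_{k-1}+\sqrt{\frac{m_k}N}\Big),
\end{equation}
where $C_1$ depends only on $r$ and $M$.

\paragraph{Step 3: all scales.} Take $m_0\ge16C_1^2$. Since $a_0\le\beta$, iterating \eqref{eq:contr} yields
\[
a_k\le4^{-k}\beta+\frac C{\sqrt{m_kN}},\qquad\PP_F(\mathcal A_k^c)\le C\Big(\beta+\sqrt{\frac{m_k}N}\Big).
\]
Let $k\ge1$ be the smallest index with $m_k\ge2C_0/\delta$, so that $m_k\le C/\delta$. If $m_k\le N$, then \eqref{eq:tail} and Markov's inequality give
\begin{equation}\label{eq:final}
\PP_F(\nm{\Hh^*-\I_r}>\delta)\le\PP_F(\mathcal A_k^c)+\frac{2C_0a_k}\delta\le C\Big(\beta+\frac1{\sqrt{\delta N}}\Big).
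\end{equation}
If $m_k>N$, then $\delta N\le C$, and the last bound holds after enlarging $C$.

\paragraph{Step 4: part (a).} Suppose that $\mathcal G$ holds and $\nm{\bm U_{n_0}}$ is below a small constant. Then $\wt\K_0$ is the universal start computed from $\wt\La_{n_0}$, and the two projectors differ by at most $C\nm{\bm U_{n_0}}$. Given the data, the shifted grid rounds them differently with probability at most $C\nm{\bm U_{n_0}}$. When the rounded matrices agree, so do the matrices $\bm W$, and then $d_0\le C\nm{\bm U_{n_0}}$. Hence $\beta\le C\,\E_F[\nm{\bm U_{n_0}}1_{\mathcal G}]\le C/\sqrt N$. Part (a) follows from \eqref{eq:final} and $\PP(\mathcal F^c)\le C/T$.

\paragraph{Step 5: part (b).} The law of $Y_{pq}$ does not depend on $\bm L$ and gives no mass to the ray $(-\infty,0]$. So we may replace $\Arg$ at scale $m_k$ by a continuous function from $\mathbb C$ to $[-\pi,\pi]$ that agrees with it outside a small neighbourhood of this ray. Choose the neighbourhood so that, for each $\bm L$, the correction changes with probability at most $2^{-k}$. The bound on its norm is unaffected. Hence $\nm{\K_c^{-1}\K-\I_r}\le4\pi rb^4/m_0\le\eta$ for large $m_0$. Also, $\K_c^{-1}\K$ is a uniform limit of continuous functions of finitely many canonical loadings, so it is continuous.

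By Proposition \ref{prop:pca}, $\Hh\Hh'\to\bm\Gamma^F$ and $n^{-1}\wt\La'\wt\La\to\bm\Sigma_\Lambda$ in probability. The matrix $\Hh'\wt\La'\wt\La\Hh=\wh\La'\wh\La$ is diagonal with non-increasing entries. By compactness and Assumption \ref{ass:can}, $\Hh$ is within $o_{\PP}(1)$ of $\K_c$ up to column signs. The choice of $\wh\K_0$ fixes these signs, so $d_0=o_{\PP}(1)$.

Fix $j\ge1$. The first $j$ corrections are continuous, and $\bm U_{m_j}=o_{\PP}(1)$. Hence $\E[d_j1_{\mathcal F\cap\mathcal A_0}]\to0$ by bounded convergence. Restart Step 2 at scale $j$, with $\mathcal A_j:=\mathcal A_0$. For $k>j$, enlarge $\mathcal J_k$ by the event that the modified and the original corrections differ at $\bm L$ or at $\bm L+\bm\Delta$. Then \eqref{eq:contr} holds with $2^{1-k}$ added to its second bound. Step 3 with $\delta=x/N$, averaged over $\bm F$, now gives
\[
\limsup_{n,T\to\infty}\PP(N\nm{\Hh^*-\I_r}>x)\le Cx^{-1/2}+2^{1-j}.
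\]
Since $j$ is arbitrary, part (b) follows. $\Box$

\subsection{Proof of Theorem \ref{th:main}: upper bound}\label{app:up}

Use the rule and the estimator of Theorem \ref{th:H}(a); the rule has bound $4\sqrt M\le\kappa$. The risk never exceeds $\delta$, so we may assume $\delta\ge1/T$ and $T\ge r$. Let $\mathcal E:=\mathcal F\cap\mathcal G\cap\{\nm{\Hh^*-\I_r}\le1/2\}$, so that $\PP(\mathcal E^c)\le C/\sqrt N$. On $\mathcal E$, by \eqref{eq:star},
\[
\nm{\wh{\mbf F}_t^*-\mbf F_t^*}\le C\nm{\wt{\mbf F}_t-\mbf F_t}+C\nm{\mbf F_t}\,\nm{\Hh^*-\I_r}.
\]
By Proposition \ref{prop:pca}(c) and Assumption \ref{ass:e}(a), the first term contributes at most $C(n^{-1/2}+N^{-1})$ to the risk. By the conditional bound in Theorem \ref{th:H}(a), the second contributes at most
\[
\E\int_0^\delta C\Big(\frac{\nm{\mbf F_t}}{uN}\Big)^{1/2}\mathrm du\le C\sqrt{\delta/N}.
\]
The event $\mathcal E^c$ contributes at most $C\delta/\sqrt N$. For $1/T\le\delta\le1$, the sum of the three is at most $C(n^{-1/2}+\sqrt{\delta/T})$. $\Box$

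\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Proposition \ref{prop:pca}}\label{app:pca}

Let $g_{ts}:=\E[\bm e_t'\bm e_s]$. By Assumption \ref{ass:e}, $\sum_s\vert g_{ts}\vert\le Mn$ and $\mathrm{Var}(\bm e_t'\bm e_s)\le Mn$. The same argument applies to the columns of $\bm E$. Hence
\begin{equation}\label{eq:mom}
\E\nm{\bm E\bm e_t}^2\le C(n^2+nT),\qquad\E\nm{\bm E'\bm\varepsilon_i}^2\le C(T^2+nT),\qquad\E\nm{\bm E\bm E'}_F^2\le Cn^2T^2/N.
\end{equation}
The two probability bounds in (a) follow from Markov's inequality.

Now work on $\mathcal F\cap\mathcal G$, and let $\tau:=(2M^2)^{-1/2}$. Then $\sigma_r(\bm F\La')\ge\tau\sqrt{nT}$ and $\nm{\bm E}\le\tau\sqrt{nT}/4$. By Weyl's inequality, $\sigma_r(\wh\La)=\sigma_r(\bm X)/\sqrt T\ge3\tau\sqrt n/4$. Since $\wh\La=\La\Hh+T^{-1}\bm E'\wh{\bm F}$, it follows that $\sigma_r(\La\Hh)\ge\tau\sqrt n/2$. Together with $\nm\Hh\le\sqrt{2M}$ and $\nm{\bm X}\le C\sqrt{nT}$, this bounds the singular values in (a).

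Put $\bm M_F:=\I_T-\bm F\bm F^+$ and $\bm D:=\bm M_F\wh{\bm F}\Hh^{-1}$. Then $\wh{\bm F}\Hh^{-1}=T\bm F(\bm F'\bm F)^{-1}+\bm D$, so
\begin{equation}\label{eq:UD}
\bm U=\bm E'\bm F(\bm F'\bm F)^{-1}+T^{-1}\bm E'\bm D,\qquad(\Hh\Hh')^{-1}=(T^{-1}\bm F'\bm F)^{-1}+T^{-1}\bm D'\bm D.
\end{equation}
Multiply the eigenvector equation for $\wh{\bm F}$ by $\bm M_F$, and use $\bm M_F\bm X=\bm M_F\bm E$. This gives
\[
\nm{\bm D}_F\le C\Big(\frac{\nm{\bm E\La}_F}n+\frac{\nm{\bm E\bm E'}_F}{n\sqrt T}\Big),\qquad\text{hence}\qquad\E_F[\nm{\bm D}_F^21_{\mathcal G}]\le\frac{CT}N.
\]
With \eqref{eq:UD}, this completes (a). Since $\nm{\bm E}^2\le nT$ on $\mathcal G$, it also gives
\begin{equation}\label{eq:U2}
\E_F[\nm{\bm U}_F^21_{\mathcal G}]\le Cn/N.
\end{equation}

For (b), Assumption \ref{ass:e}(a) gives $\E_F\nm{\bm W'\bm E'\bm F(\bm F'\bm F)^{-1}}_F^2\le C\nm{\bm W}_F^2/T$. The quadratic form $\nm{\bm E\bm W}_F^2$ has mean at most $MT\nm{\bm W}_F^2$ and variance at most $MT\nm{\bm W}_F^4$. So $\E\nm{\bm E\bm W}_F^4\le CT^2\nm{\bm W}_F^4$. Apply H\"older's inequality, with $3/4=1/4+1/2$, to $T^{-1}\nm{\bm E\bm W}_F\nm{\bm D}_F$. This proves (b).

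For (c), we have $\wt{\mbf F}_t-\mbf F_t=\wt\La^+(\bm e_t-\bm U\mbf F_t)$ and $\wh{\mbf F}_t^{\ols}-\mbf F_t=\La^+\bm e_t$. Therefore,
\[
\nm{\wt{\mbf F}_t-\wh{\mbf F}_t^{\ols}}\le\frac Cn\Big\{\nm{\bm U'\bm e_t}+(\nm{\La'\bm U}+\nm{\bm U}^2)\nm{\mbf F_t}+\frac{\nm{\bm U}\,\nm{\La'\bm e_t}}{\sqrt n}\Big\}.
\]
By (b), \eqref{eq:U2}, and the Cauchy--Schwarz inequality, all terms but the first contribute at most $C/N$ in expectation. Given $\bm F$, the vector $\bm F'\bm E\bm e_t$ has mean $\sum_sg_{ts}\mbf F_s$, and its coordinates have variance at most $CnT$. So \eqref{eq:mom} and \eqref{eq:UD} bound the contribution of the first term by
\[
\frac C{nT}(n+\sqrt{nT})\Big(1+\sqrt{\frac TN}\Big)\le\frac CN.
\]

Finally, $\wt\la_i-\wh\la_i^{\ols}=T^{-1}\bm D'\bm\varepsilon_i$ and $\bm D=\bm M_F\bm E\wt\La(\wt\La'\wt\La)^{-1}(\Hh\Hh')^{-1}$. Hence
\[
\nm{\wt\la_i-\wh\la_i^{\ols}}\le\frac C{nT}\Big\{\nm{\La'\bm E'\bm\varepsilon_i}+\nm{\bm U}\,\nm{\bm E'\bm\varepsilon_i}+\sqrt n\,\nm{\bm F\bm F^+\bm E}\,\nm{\bm F\bm F^+\bm\varepsilon_i}\Big\}.
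\]
By Assumption \ref{ass:e}, \eqref{eq:mom}, and \eqref{eq:U2}, the three terms in braces are $O_{\PP}(T+\sqrt{nT})$, $O_{\PP}(\sqrt{n/N}(T+\sqrt{nT}))$, and $O_{\PP}(n)$. Each is $O_{\PP}(nT/N)$, which proves (c). $\Box$

\subsection{Phases of random determinants}

\begin{lem}\label{lem:det}
Let $g$ be as in Section \ref{sec:rule}, with $m\ge2$, and let $\bm z,\bm y\in\mathbb C^{m+1}$ be unit vectors with $\bm z^\dagger\bm y\ne0$. Almost surely,
\[
\Arg g(\bm y)-\Arg g(\bm z)\equiv m\Arg(\bm z^\dagger\bm y)+\xi\pmod{2\pi},
\]
where $\xi$ is a function of $\bm z$, $\bm y$, and the $\bm G_j$, and $\E\vert\xi\vert\le5\sqrt m\,\nm{\bm y-\bm z}$.
\end{lem}

\paragraph{Proof.} First let $\bm Z=(\bm A,\bm a)$ be an $m\times m$ standard complex Gaussian matrix with last column $\bm a$. Let $\bm u$ be a unit vector orthogonal to the columns of $\bm A$, and let $h:=\bm u^\dagger\bm a$. Direct multiplication shows that
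\[
\bm Z^{-1}=\begin{pmatrix}\bm A^+\\ \mbf 0\end{pmatrix}+\frac1h\begin{pmatrix}-\bm A^+\bm a\\1\end{pmatrix}\bm u^\dagger.
\]
Each diagonal entry of $(\bm A^\dagger\bm A)^{-1}$ is the reciprocal of the squared distance of a column of $\bm A$ from the span of the others. That squared distance is Gamma$(2,1)$, so the entry has mean one. Hence $\E\nm{\bm A^+}_F^2=\E\nm{\bm A^+\bm a}^2=m-1$. Given $\bm A$, the variable $h$ is standard complex Gaussian and independent of $\bm A^+\bm a$, and $\E\vert h\vert^{-1}=\sqrt\pi$. Thus
\begin{equation}\label{eq:inv}
\E\nm{\bm Z^{-1}}_F\le(1+\sqrt\pi)\sqrt m\le3\sqrt m.
\end{equation}

The function $g$ is homogeneous of degree $m$. Multiplying $\bm y$ by $e^{-\ii\Arg(\bm z^\dagger\bm y)}$ therefore removes the term $m\Arg(\bm z^\dagger\bm y)$, and it does not increase $\nm{\bm y-\bm z}$. So we may assume that $\bm y=\bm z\cos\phi+\bm v\sin\phi$, where $\bm v$ is a unit vector, $\bm z^\dagger\bm v=0$, $0\le\phi<\pi/2$, and $\phi\le(\pi/2)\nm{\bm y-\bm z}$.

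Let $\bm Z_s:=\sum_j(z_j\cos s+v_j\sin s)\bm G_j$, with derivative $\dot{\bm Z}_s$. For each $s$, these are independent standard complex Gaussian matrices. The eigenvalues of $\bm Z_0^{-1}\dot{\bm Z}_0$ are almost surely non-zero, and their law is invariant under rotations of $\mathbb C$. So almost surely none is real, and $\bm Z_s$ is invertible for all $s$. The change in the argument of $\det\bm Z_s$ is then
\[
\xi:=\int_0^\phi\mathrm{Im}\,\mathrm{tr}(\bm Z_s^{-1}\dot{\bm Z}_s)\,\mathrm ds.
\]
Given $\bm Z_s$, the trace is complex Gaussian with variance $\nm{\bm Z_s^{-1}}_F^2$. By \eqref{eq:inv}, $\E\vert\xi\vert\le3\sqrt m\,\phi$. $\Box$

\subsection{Proof of Lemma \ref{lem:B}}\label{app:B}

If $\nm{\bm\Delta}_F>1$, let $\mathcal J$ be the whole space. Otherwise, let $\bm\delta_p$ be the columns of $\bm\Delta$, and let $\bm z$ and $\bm y$ be the vectors $\bm z_{pq}$ for $\bm L$ and for $\bm L+\bm\Delta$. Then $\nm{\bm y-\bm z}\le\nm{\bm\Delta}_F/\sqrt m\le1$, and
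\[
\mathrm{Re}(\bm z^\dagger\bm y)=1-\tfrac12\nm{\bm y-\bm z}^2,\qquad\mathrm{Im}(\bm z^\dagger\bm y)=\frac{\bm\ell_p'\bm\delta_q-\bm\ell_q'\bm\delta_p}{4b^2m}.
\]
It follows that
\[
m\Arg(\bm z^\dagger\bm y)=\frac{\bm\ell_p'\bm\delta_q-\bm\ell_q'\bm\delta_p}{4b^2}+O(\nm{\bm\Delta}_F^2).
\]
The phase of the exponential in $Y_{pq}$ changes by $(\bm\ell_p'\bm\delta_q+\bm\ell_q'\bm\delta_p+\bm\delta_p'\bm\delta_q)/(4b^2)$. Add the two changes and use Lemma \ref{lem:det}. Entry by entry, we obtain
\begin{equation}\label{eq:cong}
\bm\Psi(\bm L+\bm\Delta)-\bm\Psi(\bm L)\equiv\frac{\bm L'\bm\Delta}{2b^2}+\bm\Xi\pmod{2\pi},\qquad\E\nm{\bm\Xi}_F\le C\nm{\bm\Delta}_F,
\end{equation}
where $\bm\Xi$ does not depend on the angles $u_{pq}$.

Let $\mathcal J$ be the event that some congruence in \eqref{eq:cong} is not an equality. Given the $\bm G_j$, each entry of $\bm\Psi(\bm L)$ is uniform on $(-\pi,\pi]$. Adding a number $x$ takes it out of that interval with probability at most $\vert x\vert/(2\pi)$. This proves the bound on $\PP(\mathcal J)$. On $\mathcal J^c$, with $\wt{\bm L}:=\bm L+\bm\Delta$,
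\[
\bm B_m(\wt{\bm L})-\bm B_m(\bm L)-\bm L^+\bm\Delta=2b^2(\bm L'\bm L)^{-1}\bm\Xi+2b^2\{(\wt{\bm L}'\wt{\bm L})^{-1}-(\bm L'\bm L)^{-1}\}\bm\Psi(\wt{\bm L}).
\]
The first term has expected norm at most $C\nm{\bm\Delta}_F/m$. The second has norm at most $C\nm{\bm\Delta}_F/m^{3/2}$. $\Box$

\end{document}
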